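# THE OPTIMAL RATE OF EXACT STABILIZATION OF UNCERTAIN SISO LINEAR PLANTS UNDER BAND-LIMITED DISTURBANCES AND HIGH-FREQUENCY MEASUREMENT NOISES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper studies strictly proper single-input single-output linear plants whose coefficients range over a known compact set. The plants are stabilizable and have no imaginary zeros and no poles in the noise band. The disturbance and the measurement noise are arbitrary signals with a known amplitude bound and with spectra in $|\omega|\le a$ and $|\omega|\ge b$, where $a<b$. We prove that one nonlinear causal controller drives the output to zero exponentially, and we find the supremum of the attainable exponents explicitly. It equals the infimum of the optimal exponents of the individual plants, so parametric uncertainty costs nothing in the rate. A switching controller that knows only one frequency between $a$ and $b$ still gives exponential convergence, possibly at a lower rate. If the plant gain is uncertain, linear time-invariant controllers cannot even make the error arbitrarily small.

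## 1. INTRODUCTION

An output feedback has to cope with unknown plant parameters, disturbances and sensor noise at the same time. Classical design assumes that disturbances and noises occupy different frequency bands, and even then it leaves a residual error (Seron et al., 1997).

High-gain observers (Esfandiari and Khalil, 1992) handle uncertainties and disturbances but amplify noise. Observers of higher dimension (Astolfi and Marconi, 2015) and filtering differentiators (Levant and Livne, 2020) reduce this effect. In (Furtat and Nekhoroshikh, 2016) a low-pass filter is combined with a high-gain law, with the aim of making noise filtering independent of the compensation of uncertainties and disturbances. Under persistent noise these schemes guarantee only a bounded error. They leave open whether all three effects can be removed completely, and how fast.

Zero error is usually obtained from an internal model (Francis and Wonham, 1976). Such designs cover countably many known frequencies (Hämäläinen and Pohjolainen, 2010) or finitely many unknown ones (Marino and Tomei, 2011; He and Huang, 2026; Li and Weiss, 2026). However, they do not cover all bounded signals in a frequency band.

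Signals with spectral gaps can be predicted and filtered causally with arbitrary accuracy (Vaidyanathan, 1987; Dokuchaev, 2008, 2023). The gain of such filters outside the signal bands grows without bound as the accuracy improves. In a feedback loop this gain multiplies the modelling error.

In the present paper we consider band-limited disturbances, high-frequency noises and plants that satisfy Assumption 1 below. The plants need not be minimum phase. We prove that

1) for a known compact plant set and a known amplitude bound, every exponential rate below an explicit number $\rho_\Xi>0$ is attainable, and the design can be tuned to tolerate small out-of-band signals (Theorem 2);

2) exponential convergence at some rate is possible without knowing the plant order, the relative degree, the sign of the gain or any bounds, if one separating frequency is known (Theorem 3);

3) no causal controller attains a rate above $\rho_\Xi$, even if it is told which plant it controls (Theorem 4);

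4) under gain uncertainty all linear time-invariant controllers have a common positive error floor (Theorem 5).

Several tools are borrowed. The function $M$ below is an Akhiezer–Levin majorant (Akhiezer and Levin, 1960; Eremenko and Yuditskii, 2012). The filter construction and its converse adapt the Bernstein–Walsh method (Walsh, 1969) and the duality of optimal recovery (Micchelli and Rivlin, 1977). Control through a model consistent with the data (see Ho et al., 2021) and switching between designs (Fu and Barmish, 1986) are established ideas. Theorem 5 uses the conformal mapping argument of (Tannenbaum, 1980). The main new step is a decaying probing signal placed where the filter gain is largest. It reduces the modelling error as fast as the filters amplify it.

Section 2 states the problem, and Section 3 constructs the filters and defines $\rho_\Xi$. Section 4 gives the control algorithms and Section 5 the impossibility results. Sections 6 and 7 contain an example and conclusions.

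## 2. PROBLEM STATEMENT

The plant is

$$Q(p)z(t)=R(p)u(t)+f(t),\qquad y(t)=z(t)+w(t),\qquad t\ge0. \tag{1}$$

Here $p=d/dt$, $u$ is the control, $y$ is the measurement, $f$ is the disturbance and $w$ is the noise. The real polynomials $Q$ and $R$ have degrees $n$ and $m<n$, and $Q$ is monic. The pair $\theta=(Q,R)$ lies in a known compact set $\Xi$ of such pairs. We write $x$ for the state of the observable canonical realization of (1), and $|X|$ for the Euclidean norm of the coefficients of a polynomial $X$.

Fix $0<a<b$ and put

$$E_f=\{i\omega:|\omega|\le a\},\qquad E_w=\{i\omega:|\omega|\ge b\},\qquad E=E_f\cup E_w .$$

The spectrum of a bounded function on $\mathbb R$ is the support of its distributional Fourier transform. Let $B>0$ and $0\le\varepsilon\le B$. The class $\mathcal F$ consists of the sums $f_0+f_1$, where $\|f_0\|_\infty\le B$, the spectrum of $f_0$ lies in $[-a,a]$, and $\|f_1\|_\infty\le\varepsilon$. The class $\mathcal W$ is defined in the same way with the band $|\omega|\ge b$. The main case is $\varepsilon=0$. It includes sums of any number of sinusoids as well as signals with continuous spectrum.

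*Assumption 1.* For every $\theta\in\Xi$, $R$ has no roots on the imaginary axis, $Q$ has no roots on $E_w$, and $Q$ and $R$ have no common roots in the right half-plane.

Every compact set of minimum-phase plants satisfies this assumption when $b$ exceeds the moduli of all its poles.

A controller is any deterministic causal map from $y$ to $u$ for which the closed loop has a unique solution on every interval $[0,t]$. A rate $\rho>0$ is *attainable* if, for $\varepsilon=0$, there are a controller and a constant $C$ such that

$$|z(t)|\le C(B+|x(0)|)e^{-\rho t},\qquad |u(t)|\le C(B+|x(0)|) \tag{2}$$

for all $t\ge0$, $\theta\in\Xi$, $f\in\mathcal F$, $w\in\mathcal W$ and $x(0)$. We seek the supremum of the attainable rates.

The condition $a<b$ is necessary. Otherwise a small multiple of $\sin bt$ can be added to $z$ through $f$ and $x(0)$, and subtracted from $w$, without changing $y$.

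## 3. FILTERING ALGORITHM FOR SEPARATED SPECTRA

Define $c\in(a,b)$ by

$$\int_a^b\frac{(c^2-\omega^2)\,d\omega}{\sqrt{(\omega^2-a^2)(b^2-\omega^2)}}=0 .$$

Equivalently, $c^2=b^2\mathbf E/\mathbf K$, where $\mathbf K,\mathbf E$ are the complete elliptic integrals of modulus $\sqrt{1-a^2/b^2}$. For $\operatorname{Re}s\ge0$ let

$$q(s)=\int_0^s\frac{(\zeta^2+c^2)\,d\zeta}{\sqrt{(\zeta^2+a^2)(\zeta^2+b^2)}}, \tag{3}$$

with the root positive for $\zeta>0$.

Integration along the imaginary axis shows that $q$ is imaginary on $E$. On the gaps $\pm i(a,b)$ we have $\operatorname{Re}q>0$ and $\operatorname{Im}q=\pm\kappa$, where $\kappa=|q(ia)|>0$. Since $q'=1+O(s^{-2})$, the difference $q-s$ has a limit at infinity. This limit is both real and imaginary, so $q=s+O(1/s)$.

Put $P(s)=\frac12\operatorname{Re}(q(s)-s)$ for $\operatorname{Re}s\ge0$ and extend it by $P(-\bar s)=P(s)$. Introduce

$$M(s)=P(s)+\max(-\operatorname{Re}s,0),\qquad \mu(\sigma)=\max_{\omega}P(\sigma+i\omega), \tag{4}$$

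$$\rho_*=\max_{\sigma>0}M(\sigma)=\frac{q(\sigma_*)-\sigma_*}{2},\qquad \sigma_*^2=\frac{c^4-a^2b^2}{a^2+b^2-2c^2}. \tag{5}$$

The value of $\sigma_*$ comes from the equation $q'(\sigma)=1$.

*Lemma 1.*

(i) The function $M$ is uniformly continuous and subharmonic. It vanishes on $E$ and is positive and harmonic elsewhere. The function $\mu$ decreases strictly on $[0,\infty)$, and $\sigma+\mu(\sigma)\ge\rho_*$ there.

(ii) For $\rho>\rho_*$ the set $\{M<\rho\}$ is connected. For $0<\rho\le\rho_*$ it has two components. One is bounded and contains $E_f$, and the other contains $E_w$.

(iii) If $F$ is entire, $|F(s)|\le Ce^{T\max(-\operatorname{Re}s,0)}$ and $|F|\le1$ on $E$, then $|F|\le e^{TM}$ everywhere.

*Proof of Lemma 1.* (i) In the right half-plane $P$ is harmonic and tends to zero at infinity. Its boundary values vanish on $E$ and are positive on the gaps. By the maximum principle $P>0$ there and $\mu$ decreases strictly.

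Since $\operatorname{Im}q$ is constant on each gap, the mirror extension of $\operatorname{Re}q$ is harmonic across the gaps. Hence $M=\frac12(\operatorname{Re}q-\operatorname{Re}s)$ is harmonic off $E$. Being continuous, nonnegative and zero on $E$, it is subharmonic. Uniform continuity follows from $P\to0$. Finally, $\sigma+\mu(\sigma)$ is the maximum of $M$ on the line $\operatorname{Re}s=-\sigma$, so it bounds $M$ to the right of this line.

(ii) Every sufficiently distant point of $\{M<\rho\}$ is joined to $E_w$ within this set. In the right half-plane use a circular arc, which also joins the two rays of $E_w$. In the left half-plane use a horizontal segment, along which $M$ is monotone because $\nabla P\to0$. Every bounded component meets $E$ by the minimum principle. Thus the only question is whether $E_f$ is joined to $E_w$.

For $\rho>\rho_*$ it is, through the positive half-axis. Suppose this holds for some $\rho\le\rho_*$. Then a path in $\{M<\rho\}$ joins $0$ to a real point beyond $\sigma_*$. Together with its complex conjugate it forms a closed curve that winds around $\sigma_*$. The maximum principle gives $\rho_*=M(\sigma_*)<\rho$, a contradiction.

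(iii) The function $\ln|F|-TM$ is subharmonic off $E$, bounded above and nonpositive on $E$. By the Phragmén–Lindelöf principle it is nonpositive everywhere. ∎

Let $U_f\supset E_f$ and $U_w\supset E_w$ be the components of $\{M<\rho_*\}$. Call $\lambda$ a *limiting root* of the plant if it is a root of $Q$ in $U_w$, or a root of $R$ in $U_f$ with $\operatorname{Re}\lambda>0$. Define

$$\rho(\theta)=\min\big(\{\rho_*\}\cup\{M(\lambda):\lambda\text{ is a limiting root}\}\big),\qquad \rho_\Xi=\inf_{\theta\in\Xi}\rho(\theta). \tag{6}$$

By Assumption 1 and compactness the limiting roots stay away from $E$. Hence $\rho_\Xi>0$.

We now construct the filters. In this section and the next, $T$ is a nonnegative integer multiple of $T_0=2\pi/\kappa$ such that

$$\varepsilon e^{T\mu(0)}\le B. \tag{7}$$

Then $\cosh(Tq/2)$ is real on the whole imaginary axis, and it extends by reflection to an entire function. The function $\Phi_T(s)=e^{-Ts/2}\cosh(Tq(s)/2)$ satisfies

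$$|\Phi_T|\le e^{TM}\ \text{ on }\mathbb C,\qquad |\Phi_T|\ge C^{-1}e^{TM}\ \text{ on each compact set disjoint from }E, \tag{8}$$

with $C$ independent of $T$.

If $F$ is the Laplace transform of a compactly supported kernel, then $F(p)$ denotes convolution with this kernel. Supports are determined by the Paley–Wiener–Schwartz theorem. For example, the kernel of $\Phi_T$ is supported in $[0,T]$. If the kernel is a measure $k$, we put $\|F\|_\sigma=\int e^{\sigma\vartheta}\,d|k|(\vartheta)$.

The notation $Y_1\lesssim Y_2$ means that $Y_1\le C_\delta e^{\delta T}Y_2$ for every $\delta>0$, with $C_\delta$ independent of $T$, $B$, $\varepsilon$, the signals and the particular polynomials. The degrees of the polynomials and the weights $\sigma\ge0$ are fixed.

*Lemma 2.* Let the kernel of $F$ be supported in $[0,T+2]$.

(i) Suppose that $|F(s)-F_\infty|\lesssim Y(1+|s|)^{-1}$ on the line $\operatorname{Re}s=-\sigma$, where $F_\infty$ is a number with $|F_\infty|\lesssim Y$. Then $\|F\|_\sigma\lesssim Y$.

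(ii) Suppose that $\|F\|_0\lesssim Ye^{T\mu(0)}$ and that $|F(s)|\lesssim Y(1+|s|)^{-1}e^{TM(s)}$ within a fixed distance of $E_f$. Then $\|F(p)f\|_\infty\lesssim YB$ for $f\in\mathcal F$. The same holds for $E_w$ and $\mathcal W$.

*Proof of Lemma 2.* Part (i) follows from Plancherel's theorem and the Cauchy–Schwarz inequality on $[0,T+2]$.

For (ii) fix $\delta>0$ and a neighbourhood of the band, of constant width, in which $M\le\delta$. Take a smooth cutoff $\chi(\omega)$ that equals one near the band and is supported well inside this neighbourhood. By Cauchy's estimates the Sobolev $H^1$ norm of $\chi(\omega)F(i\omega)$ is at most $C_\delta Ye^{2\delta T}$. This bounds the $L^1$ norm of its inverse Fourier transform. The filter acts on $f_0$ as $\chi F$ does. The contribution of $f_1$ is at most $\varepsilon\|F\|_0\lesssim YB$ by (7). ∎

Let $\beta$ be the Laplace transform of a nonzero, nonnegative $C^\infty$ function supported in $[1,2]$. It decays faster than any power of $|s|$ on vertical strips. By shortening the support we make $\beta$ free of zeros in any prescribed disc. For a polynomial $X$, (8) and Lemma 2 give

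$$\|X\beta\Phi_T\|_\sigma\lesssim|X|e^{T(\sigma+\mu(\sigma))},\qquad \|(X\beta\Phi_T)(p)v\|_\infty\lesssim|X|B\quad(v\in\mathcal F\cup\mathcal W). \tag{9}$$

*Theorem 1.* Let $0<\rho_2<\rho_*$ and let $Z_1,Z_2$ be compact sets. Let $\Gamma$ be a cycle in $\{M>\rho_2\}\setminus(Z_1\cup Z_2)$ with index one on $E_f\cup Z_1$ and index zero on $E_w\cup Z_2$. Let $\Pi$ and $S$ be polynomials with roots in $Z_1$ and $Z_2$ respectively, whose leading coefficients are bounded and bounded away from zero. Then there are filters $K$ and $G$, with kernels supported in $[1,T+2]$ and $[0,T+2]$ respectively, such that

$$KS+G\Pi=1, \tag{10}$$

$$\|XK\|_\sigma,\ \|XG\|_\sigma\lesssim|X|e^{T(\sigma+\mu(\sigma)-\rho_2)}, \tag{11}$$

$$\|(XK)(p)w\|_\infty,\ \|(XG)(p)f\|_\infty\lesssim|X|Be^{-\rho_2T} \tag{12}$$

for $w\in\mathcal W$ and $f\in\mathcal F$. Here $X$ is a polynomial, and $\deg X\le\deg\Pi$ in the estimates for $G$.

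*Proof of Theorem 1.* Take $\beta$ without zeros in a disc containing $\Gamma$. Put $\Psi=\Phi_T\Pi$ and

$$K(s)=\frac{\beta(s)}{2\pi i}\oint_\Gamma\frac{\Psi(\zeta)-\Psi(s)}{\zeta-s}\,\frac{d\zeta}{\Psi(\zeta)\beta(\zeta)S(\zeta)},\qquad G=\frac{1-KS}{\Pi},$$

$$J(s)=\frac1{2\pi i}\oint_\Gamma\frac{d\zeta}{(\zeta-s)\Psi(\zeta)\beta(\zeta)S(\zeta)} .$$

The function $K$ is entire. Cauchy's formula gives

$$K=-\beta\Phi_T\Pi J\ \text{ where the index is }0,\qquad G=\beta\Phi_TSJ\ \text{ where the index is }1. \tag{13}$$

Hence $G$ is entire too. The integral defining $K/\beta$ grows at most like a polynomial times $e^{T\max(-\operatorname{Re}s,0)}$, which gives the stated supports.

By (8), $|J|\le Ce^{-\rho_2T}$ at any fixed distance from $\Gamma$. On each vertical strip and for each $N$,

$$|K(s)|\lesssim(1+|s|)^{-N}\big(1+e^{T(M(s)-\rho_2)}\big).$$

To see this, bound the two terms of the divided difference separately when $|\zeta-s|$ exceeds a small fixed number. Otherwise use Cauchy's estimate and the uniform continuity of $M$.

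Estimate $XG$ by (13) near $Z_1$, and by $XG=X/\Pi-XKS/\Pi$ elsewhere. On the line $\operatorname{Re}s=-\sigma$ we have $M\le\sigma+\mu(\sigma)$, and this number exceeds $\rho_2$. So Lemma 2(i), with $F_\infty=0$ for $XK$ and $F_\infty=(X/\Pi)(\infty)$ for $XG$, yields (11). Then (13) and Lemma 2(ii) yield (12). ∎

## 4. SYNTHESIS OF THE CONTROL LAW

Fix $0<\rho<\rho_1<\rho_2<\rho_\Xi$. For two plants put $D(\theta,\hat\theta)=\hat RQ-R\hat Q$. We first separate the zeros that the controller may cancel from the others.

*Lemma 3.* There are $d>0$ and finitely many compact sets $O\subset\Xi$ with the following properties.

(i) For each $\theta'\in\Xi$ one of the sets $O$ contains all $\theta\in\Xi$ with $|D(\theta,\theta')|\le d$.

(ii) For each $O$ there are an integer $m_2$ and $\Gamma,Z_1,Z_2$ as in Theorem 1 such that every $\theta\in O$ has a real factorization $R=R_1R_2$ of the following kind. The factor $R_2$ is monic of degree $m_2$ with roots in $Z_2$, the factor $R_1$ is Hurwitz, and the roots of $QR_1$ lie in $Z_1$.

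*Proof of Lemma 3.* The set $\{M\le\rho_2\}$ is the disjoint union of a compact set $V_f\subset U_f$ and a closed set $V_w\subset U_w$. By (6), $V_w$ contains no roots of $Q$, and $V_f$ contains no unstable roots of $R$. In particular, $Q$ and $R$ have no common root in $V=V_w\cup\{\operatorname{Re}s\ge0\}$.

Fix $\theta_0$ and consider the compact set $\Xi_0=\{\theta\in\Xi:D(\theta,\theta_0)=0\}$. For $\theta\in\Xi_0$ let $R_2$ be the monic factor of $R$ that carries its roots in $V$. These are the zeros of the transfer function $R/Q$ in $V$, so $R_2$ is the same throughout $\Xi_0$.

The roots of $QR/R_2$ for $\theta\in\Xi_0$, together with $V_f$, form a compact set. It is disjoint from the closed set formed by $V_w$ and the roots of $R_2$. Choose a cycle $\Gamma$ that avoids both sets and has index one on the first and zero on the second. Let $Z_1,Z_2$ be small closed neighbourhoods of the two sets of roots. By continuity of roots, (ii) holds on a compact neighbourhood $O$ of $\Xi_0$ in $\Xi$.

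By compactness there is $d_0>0$ such that $|\theta'-\theta_0|<d_0$ and $|D(\theta,\theta')|\le d_0$ imply $\theta\in O$. Finitely many of these balls cover $\Xi$, which gives (i). ∎

For $\theta\in O$ let $\varphi$ be the bounded solution of $R_2(p)\varphi=f$ on $\mathbb R$. It is the convolution of $f$ with a finite measure, so $\varphi/C\in\mathcal F$ with a uniform constant $C$. There is a unique signal $\xi$ such that

$$Q(p)\xi=R_1(p)u+\varphi,\qquad z=R_2(p)\xi. \tag{14}$$

Indeed, if $\xi_0$ solves the first equation with zero initial state, then $z-R_2(p)\xi_0\in\ker Q(p)$. On this kernel $R_2(p)$ has a uniformly bounded inverse, because $Z_1\cap Z_2=\emptyset$.

The relative degree of $\xi$ is $\gamma=n-m+m_2$. Thus $\xi,\dots,\xi^{(\gamma-1)}$ are continuous, and $\xi^{(\gamma)}$ can be prescribed by the choice of $u$. For an interval $I$ put $\|\xi\|_I=\max_{i\le\gamma}\|\xi^{(i)}\|_{L^\infty(I)}$.

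Next we choose the probing frequencies. By Lemma 1(i) there is $\nu$ with

$$\max\{\mu(\rho_1),\ \mu(\rho)-\rho_2+\rho_1\}<\nu<\mu(\rho). \tag{15}$$

Choose distinct points $s_j=-\rho+i\omega_j$, $j=0,\dots,n+m$, with $\omega_j>0$ and $P(s_j)\ge\nu$.

A *model* consists of $\hat\theta\in\Xi$, $\hat f\in\mathcal F$, $\hat w\in\mathcal W$ and an initial state. It is driven by the actual control $u$, and its signals carry hats. It is *consistent on* $[0,t]$ if $\hat z+\hat w=y$ there. The true system is always such a model. The algorithm has one large parameter $L\ge1$.

1) Apply $u=0$ on $[0,1]$ and put $\Lambda=L(B+\|y\|_{L^\infty[0,1]})$. Apply $u(\tau)=\Lambda(\tau-1)^{n+m}$ on $[1,2]$. Choose a model consistent on $[0,2]$, and take the set $O$ that Lemma 3(i) assigns to its plant $\theta'$. Define the probing signal

$$r(\tau)=\Lambda e^{-\rho\tau}\sum_{j=0}^{n+m}\cos\omega_j\tau. \tag{16}$$

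2) At each integer time $t\ge2$ choose a model consistent on $[0,t]$, by any fixed rule. Let $h$ be the polynomial of degree less than $2\gamma$ whose derivatives of orders $0,\dots,\gamma-1$ equal those of $\hat\xi-r$ at $t$ and vanish at $t+1$. On $[t,t+1]$ apply the control for which $\hat\xi=r+h$.

The filters of Section 3 enter only the analysis.

*Theorem 2.* Let Assumption 1 hold and let $0<\rho<\rho_\Xi$. There are $L$ and $C$, depending only on $\Xi,a,b,\rho$, with the following property. For all $B>0$ and $0\le\varepsilon\le B$ the algorithm built for these values is well defined and ensures

$$|z(t)|\le C(B+|x(0)|)\Big(e^{-\rho t}+(\varepsilon/B)^{\rho/\mu(0)}\Big),\qquad |u(t)|\le C(B+|x(0)|) \tag{17}$$

for all $\theta\in\Xi$, $f\in\mathcal F$, $w\in\mathcal W$ and $x(0)$. In particular, $\rho$ is attainable.

*Proof of Theorem 2.* Until $L$ is fixed, all constants, including those in $\lesssim$, are independent of $L$ and $t$. We omit the argument $p$ of operators.

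*Step 1. The initial experiment.* Eliminating $y$ between any two models consistent on $[0,2]$ gives

$$D(\theta,\hat\theta)u=\hat Qf-Q\hat f+Q\hat Q(w-\hat w)\quad\text{on }(1,2).$$

The map $D\mapsto D(p)(\tau-1)^{n+m}$ is injective on polynomials of degree at most $n+m$. So its values are determined by integrals against finitely many functions from $C_c^\infty(1,2)$. Integrating the right-hand side by parts, we obtain

$$\Lambda|D(\theta,\hat\theta)|\le CB. \tag{18}$$

Since $\Lambda\ge LB$, for large $L$ the true plant and the plants of all consistent models lie in $O$. Hence the algorithm is well defined. Uniform observability gives $|x(0)|\le C\Lambda$. Therefore the tracking error $\eta=\xi-r$ satisfies $\|\eta\|_{[0,2]}\le C\Lambda$.

*Step 2. Error equations.* Let $\theta$ be the true plant, and let hats refer to the model chosen at time $t$. Put

$$e=\hat\xi-\xi,\quad \Pi=R_1\hat Q,\quad D_1=\hat R_1Q-R_1\hat Q,\quad D_2=\hat R_2-R_2,\quad g=R_1\hat\varphi-\hat R_1\varphi .$$

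From (14) and consistency we get, in the sense of distributions,

$$\Pi e=D_1\xi+g\ \text{ on }(0,t+1),\qquad \hat R_2e=w-\hat w-D_2\xi\ \text{ on }(0,t). \tag{19}$$

Moreover, $D=D(\theta,\hat\theta)=\hat R_2D_1+\Pi D_2$. The roots of $\hat R_2$ and $\Pi$ lie in disjoint compact sets, and $\deg D_2<m_2$. Hence $|D_1|+|D_2|\le C|D|$. Eliminating $e$ from (19) gives

$$D\xi=\Pi(w-\hat w)-\hat R_2g\quad\text{on }(0,t). \tag{20}$$

Let $T_\varepsilon=\ln(B/\varepsilon)/\mu(0)\in[0,\infty]$ and $\langle\tau\rangle=\min(\tau,T_\varepsilon)$. The number $N_t=\|e\|_{[t,t+1]}$ is finite. We prove by induction on $t\ge2$ that

$$N_t\le\Lambda e^{-\rho_1\langle t\rangle}. \tag{21}$$

On $[t,t+1]$ we have $\eta=h-e$. At $t+1$ the derivatives of $\eta$ of order less than $\gamma$ are therefore bounded by $N_t$. At $t$ the corresponding derivatives of $h$ equal those of $\eta+e$. Thus $\|\eta\|_{[t,t+1]}\le C(N_{t-1}+N_t)$, where we set $N_1=\Lambda$. If (21) holds at all earlier steps, then for $i\le\gamma$ and almost all $\tau$

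$$|\eta^{(i)}(\tau)|\le C\Lambda e^{-\rho_1\langle\tau\rangle}+\begin{cases}0,&0\le\tau\le t,\\ CN_t,&t<\tau\le t+1.\end{cases} \tag{22}$$

Let $T$ be the largest multiple of $T_0$ not exceeding $\min(t-2,T_\varepsilon)$. Then (7) holds and $0\le\langle t\rangle-T\le T_0+2$.

*Step 3. Accuracy of the model.* Let $X_j$ be a fixed polynomial that equals one at $s_j$ and vanishes at the other points $s_l$ and at all $\bar s_l$. Take $\beta$ nonzero at all $s_j$. Apply the filter $X_j\beta\Phi_T$ to (20) and evaluate the result at time $T+2$.

By (9), the right-hand side is $\lesssim B$. On the left substitute $\xi=r+\eta$. The term with $r$ equals

$$\tfrac12\Lambda\,\beta(s_j)\Phi_T(s_j)D(s_j)e^{s_j(T+2)} .$$

Since $M(s_j)\ge\rho+\nu$, its modulus is at least $C^{-1}\Lambda|D(s_j)|e^{\nu T}$ by (8).

On $[0,T+2]$ we have $|\eta(\tau)|\le C\Lambda e^{-\rho_1\tau}$. By (9) with $\sigma=\rho_1$, the term with $\eta$ is $\lesssim\Lambda|D|e^{\mu(\rho_1)T}$. Also $|D|\le C\max_j|D(s_j)|$, because $\deg D\le n+m$. Consequently,

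$$\Lambda|D|e^{\nu T}\lesssim B+\Lambda|D|e^{\mu(\rho_1)T}.$$

By (15), the last term is absorbed into the left-hand side once $T$ exceeds a threshold independent of $L$. Below this threshold we use (18). In both cases

$$\Lambda|D|\lesssim Be^{-\nu T}. \tag{23}$$

*Step 4. Accuracy of the prediction.* Apply Theorem 1 to $\Pi$ and $S=\hat R_2$. At a time in $(t,t+1)$ the filter $K$ uses only times in $(0,t)$, and $G$ uses only times in $(0,t+1)$. So (10) and (19) give, on $(t,t+1)$ and for $i\le\gamma$,

$$e^{(i)}=p^iK(w-\hat w)+p^iGg+(GD_1-KD_2)\xi^{(i)}. \tag{24}$$

The polynomials $p^iR_1$, $p^i\hat R_1$ and $D_1$ have degree at most $\deg\Pi$. By (12), the first two terms are $\lesssim Be^{-\rho_2T}$.

For $\tau\in(t,t+1)$ and $0\le\vartheta\le T+2$ we have $\langle\tau-\vartheta\rangle\ge T-\vartheta$. Hence (16) and (22) imply

$$|\xi^{(i)}(\tau-\vartheta)|\le C(\Lambda e^{-\rho T}+N_t)e^{\rho\vartheta}.$$

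By (11) with $\sigma=\rho$ and by (23), the last term of (24) is

$$\lesssim Be^{-(\nu-\mu(\rho)+\rho_2)T}\big(1+e^{\rho T}N_t/\Lambda\big).$$

Condition (15) gives $\nu-\mu(\rho)+\rho_2>\rho_1>\rho$. The strict inequalities absorb the factors $e^{\delta T}$, and we obtain

$$N_t\le CBe^{-\rho_1\langle t\rangle}+C(B/\Lambda)N_t .$$

Since $B/\Lambda\le1/L$, any $L\ge2C$ gives (21). Fix $L$ large enough for this and for Step 1. The induction is complete.

It follows that $|\xi^{(i)}(\tau)|\le C\Lambda e^{-\rho\langle\tau\rangle}$ for $i\le\gamma$. Since $z=R_2\xi$ and $\Lambda\le CL(B+|x(0)|)$, the first estimate in (17) holds.

Finally, $R_1u=Q\xi-\varphi$, where $R_1$ ranges over a compact set of Hurwitz polynomials and $\deg Q-\deg R_1=\gamma$. This is a stable proper system with inputs $\xi,\dots,\xi^{(\gamma)},\varphi$. Its initial state is $O(\Lambda)$, because $u=0$ on $[0,1]$. Hence $|u|\le C\Lambda$. ∎

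If the optimal rate is not required, almost all prior information can be dropped.

*Theorem 3.* For every $\Omega>0$ there is one controller with the following property. Consider any plant (1), of any degrees $m<n$, and any bounded $f,w$ with spectra in $|\omega|\le a$ and $|\omega|\ge b$ for some $a<\Omega<b$. Suppose that $R$ has no imaginary roots, $Q$ has no roots $i\omega$ with $|\omega|>\Omega$, and $Q,R$ have no common roots in the right half-plane. Then, for every initial state, $u$ and $x$ are bounded and $z\to0$ exponentially.

*Proof of Theorem 3.* A *design* consists of positive rational numbers $a<\Omega<b$, a positive integer $B$, and a closed box $\Xi$ with rational vertices that satisfies Assumption 1. There are countably many designs. The conditions on the plant are open, so some design contains the true plant and signals.

List the designs so that each occurs infinitely often. Run the algorithm of Theorem 2 for the current design, with $\varepsilon=0$ and $\rho=\rho_\Xi/2$. When no consistent model exists, reset the time origin and pass to the next design. A design that contains the true system is never abandoned. Hence there is a last stage, although its design need not contain the true system.

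In the last stage there is a consistent model on $[0,t]$ for every $t$. In closed loop with the algorithm this model would produce the same data up to time $t$. Its initial state is bounded independently of $t$ by observability. Theorem 2, applied to these models, shows that $u$ is bounded and that $|\hat z(\tau)|\le Ce^{-\rho\tau}$ on $[0,t]$.

Take a subsequence along which the parameters and initial states converge and $\hat f,\hat w$ converge weak-$*$. The limit model is consistent on $[0,\infty)$, and its output obeys the same estimate.

On $(0,\infty)$ the distribution

$$v=\hat RQ(w-\hat w)-R\hat f+\hat Rf$$

equals $(\hat RQ-R\hat Q)\hat z$. After convolution with a test function, $v$ is bounded on $\mathbb R$ and decays exponentially at $+\infty$. Its Fourier transform is then the boundary value of a function holomorphic in a strip. This boundary value vanishes near the frequency $\Omega$, so $v=0$.

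The noise part and the disturbance part of $v$ have disjoint spectra. Hence $\hat RQ(w-\hat w)=0$. The polynomial $\hat RQ$ has no roots $i\omega$ with $|\omega|>\Omega$, so $w=\hat w$ and $z=\hat z$. The state is bounded because the realization is observable and $z,u,f$ are bounded. ∎

## 5. LIMITS OF ACHIEVABLE PERFORMANCE

*Theorem 4.* Let the plant $\theta$ satisfy Assumption 1. If the rate $\rho$ is attainable for the one-point set $\{\theta\}$, then $\rho\le\rho(\theta)$. Consequently, for every compact $\Xi$ satisfying Assumption 1, the supremum of the attainable rates equals $\rho_\Xi$.

*Proof of Theorem 4.* Consider triples $\alpha=(z_1,z_2,w)$. Here $z_1$ and $w$ are bounded, with spectra in $|\omega|\le a$ and $|\omega|\ge b$, and $z_2\in\ker Q(p)$. Put $\|\alpha\|=\|z_1\|_\infty+\|z_2\|_{L^\infty[0,1]}+\|w\|_\infty$.

The signal $z_\alpha=z_1+z_2$ is the output of (1) for $u=0$, the disturbance $f_\alpha=Q(p)z_1$ and a suitable initial state. By Bernstein's inequality, this disturbance and this state are $O(\|\alpha\|)$. For an integer $T\ge2$ call $\alpha$ *hidden* if $z_\alpha+w=0$ on $[0,T]$.

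Scale a real hidden triple to a fixed small norm, so that its signals are admissible. Compare the closed loop under these data with the closed loop under zero data. The two have the same $y$ and $u$ on $[0,T]$. Their differences $\Delta z,\Delta u$ satisfy $Q\Delta z=R\Delta u+f_\alpha$, and $\Delta z=z_\alpha$ on $[0,T]$. By (2), $|\Delta z(t)|\le Ce^{-\rho t}$ and $\Delta u$ is bounded. We claim that

$$|\ell_T(\alpha)|\le Ce^{-\rho T}\|\alpha\|\quad\text{for hidden }\alpha, \tag{25}$$

for each of the two functionals

$$\ell_T(\alpha)=z_\alpha(T),\qquad \ell_T(\alpha)=\int\chi(t-T)e^{-\lambda(t-T)}f_\alpha(t)\,dt. \tag{26}$$

In the second one, $\lambda$ is a root of $R$ with $\operatorname{Re}\lambda>0$, and $\chi$ is smooth, zero for $t\le-1$ and one for $t\ge0$.

For the first functional the claim is immediate. For the second, substitute $f_\alpha=Q\Delta z-R\Delta u$ and integrate by parts. The term with $\Delta u$ vanishes, because $R(-p)[\chi(t-T)e^{-\lambda t}]$ is supported in $[T-1,T]$, where $\Delta u=0$. The other term is $O(e^{-\rho T})$. By linearity, (25) extends to complex triples.

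Let $I\alpha(t)=\int_0^t(z_\alpha+w)$. There is a number $C_T$ such that, for all $\alpha$,

$$|\ell_T(\alpha)|\le2Ce^{-\rho T}\|\alpha\|+C_T\|I\alpha\|_{L^2[0,T]} .$$

Otherwise a weak-$*$ limit of unit triples that violate it as $C_T\to\infty$ would be hidden. This limit would contradict (25), since both functionals are weak-$*$ continuous.

The Hahn–Banach theorem now gives a filter $K_T$ with kernel in $L^2[0,T]$ such that

$$\big|\ell_T(\alpha)-[K_T(p)(z_\alpha+w)](T)\big|\le2Ce^{-\rho T}\|\alpha\| . \tag{27}$$

Substituting exponentials for $w$ and $z_1$, we find $K_T=O(e^{-\rho T})$ on $E_w$ and $K_T=H+O(e^{-\rho T})$ on $E_f$. For the two functionals (26), respectively,

$$H(s)=1,\qquad H(s)=\frac{Q(s)}{\lambda-s}\int\chi'(t)e^{(s-\lambda)t}dt .$$

Lemma 1(iii) gives $|K_{T+1}-K_T|\le Ce^{-\rho T+(T+1)M}$. So $K_T$ converges locally uniformly in $\{M<\rho\}$ to a holomorphic function $K_\infty$. It equals zero on the component containing $E_w$, and it equals $H$ on the component containing $E_f$.

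Take the first functional. The two components must be different, so $\rho\le\rho_*$ by Lemma 1(ii). They are therefore $U_w\cap\{M<\rho\}$ and $U_f\cap\{M<\rho\}$.

Let $\lambda$ be a root of $Q$ with $M(\lambda)<\rho$. Then $\rho+\operatorname{Re}\lambda>0$, and (27) with $z_2=e^{\lambda t}$ gives $|1-K_T(\lambda)|\le Ce^{-(\rho+\operatorname{Re}\lambda)T}$. Thus $K_\infty(\lambda)=1$, and $\lambda\notin U_w$.

For the second functional, $H$ has a pole at the unstable zero $\lambda$, because $Q(\lambda)\ne0$. Hence $\lambda\notin U_f\cap\{M<\rho\}$.

Every limiting root therefore satisfies $M(\lambda)\ge\rho$, that is, $\rho\le\rho(\theta)$. The last assertion follows from this and Theorem 2. ∎

The next theorem covers every linear time-invariant controller, of any order and with any delays. Stabilization means that the closed-loop maps from $f$ and $w$ to $z$ are convolutions with finite causal measures.

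*Theorem 5.* Fix a plant $(Q,R)$ and $k_1>1$. There is $\delta_0>0$ with the following property. If a linear time-invariant controller stabilizes $(Q,kR)$ for all $k\in[1,k_1]$, then for $k=1$ some unit sinusoid, applied as $f$ in the band $|\omega|\le a$ or as $w$ in the band $|\omega|\ge b$, gives $\limsup_{t\to\infty}|z(t)|\ge\delta_0$.

*Proof of Theorem 5.* For $k=1$ let $-H$ be the transfer function from $w$ to $z$. The transfer function from $f$ to $z$ is $(1-H)/Q$. If all the steady-state amplitudes are below $\delta$, then $|H|\le\delta$ on $E_w$ and $|1-H|\le C\delta$ on $E_f$.

For the gain $k$ the function $H$ is replaced by $kH/(1+(k-1)H)$. Hence in the right half-plane $H$ omits the ray $(-\infty,-1/(k_1-1)]$. Let $\psi$ map the complement of this ray conformally onto the unit disc. The functions $\psi(H)-\psi(0)$ and $\psi(H)-\psi(1)$ are holomorphic and bounded by 2. They are $O(\delta)$ on $E_w$ and on $E_f$ respectively.

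By the two-constants theorem, both are bounded at $s=1$ by a quantity that tends to zero with $\delta$ and does not depend on the controller. Since $\psi(0)\ne\psi(1)$, $\delta$ cannot be arbitrarily small. ∎

In particular, when the gain is uncertain, no tuning of the linear scheme of (Furtat and Nekhoroshikh, 2016) gives arbitrary accuracy uniformly over the two bands.

## 6. EXAMPLE

Suppose that all plants in $\Xi$ are minimum phase and that their poles lie in the disc $|s|\le r_0$, where $a\le r_0<b$. Integrating (3) along a radius gives, in this disc,

$$M(s)\le\frac12\left[r_0+\frac{c^2+r_0^2}{\sqrt{b^2-r_0^2}}\left(\frac\pi2+\operatorname{arcosh}\frac{r_0}{a}\right)\right]. \tag{28}$$

If the right-hand side is less than $\rho_*$, then the disc lies in $U_f$ and $\rho_\Xi=\rho_*$.

This is always so for large $b$. Indeed, $c/b\to0$ as $b\to\infty$, so the bound (28) is $o(b)$. On the other hand, for fixed $\sigma>0$,

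$$\frac{M(\sigma b)}b=\frac1{2b}\int_{\sigma b}^\infty\big(1-q'(\zeta)\big)\,d\zeta\to\frac{\sqrt{\sigma^2+1}-\sigma}2 ,$$

so $\liminf\rho_*/b\ge1/2$. Thus, for minimum-phase plants and a sufficiently high noise band, the optimal rate is (5). It does not depend on the order, the relative degree or the uncertainty set.

The example of (Furtat and Nekhoroshikh, 2016) has $R=1$ and $Q=p^4+q_3p^3+q_2p^2+q_1p+q_0$, where

$$-1\le q_3\le0.1,\qquad |q_2|\le2,\qquad |q_1|\le3,\qquad |q_0|\le1 .$$

Its disturbance has frequency 1 and its lowest noise frequency is 500, so we take $a=1$ and $b=500$. Then

$$c\approx181.4,\qquad \sigma_*\approx76.6,\qquad \rho_*\approx130,\qquad \mu(0)\approx178 .$$

All poles lie in $|s|<3$, where (28) gives $M<112$. Hence $\rho_\Xi=\rho_*\approx130$ for the full classes of disturbances and noises in these bands. The exponent of $\varepsilon$ in (17) can be taken close to $\rho_*/\mu(0)\approx0.73$. For a plant with such poles, an uncancelled unstable zero at $s=1$ would lower the optimal rate to $M(1)\approx28.5$.

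## 7. CONCLUSION

For compact sets of plants satisfying Assumption 1, parametric uncertainties, band-limited disturbances and high-frequency measurement noises can be compensated simultaneously and exactly. The supremum of the exponential rates is given by (6). It is determined by the two bands, the poles in $U_w$ and the unstable zeros in $U_f$, and knowledge of the plant does not improve it.

The algorithm establishes what is achievable and is not offered as an efficient implementation. Each step solves an infinite-dimensional feasibility problem, and the constant in (17) may be large. We do not claim that the limiting rate $\rho_\Xi$ itself is attained, or that the exponent of $\varepsilon$ in (17) is optimal.

## REFERENCES

Akhiezer, N.I. and Levin, B.Ya. (1960). Generalization of S.N. Bernstein's inequality for derivatives of entire functions. In *Studies in Modern Problems of the Theory of Functions of a Complex Variable*. Fizmatgiz, Moscow (in Russian).

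Astolfi, D. and Marconi, L. (2015). A high-gain nonlinear observer with limited gain power. *IEEE Trans. Automat. Control*, 60, 3059–3064.

Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. *J. Phys. A*, 41, 382002.

Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.

Eremenko, A. and Yuditskii, P. (2012). Comb functions. *Contemp. Math.*, 578, 99–118.

Esfandiari, F. and Khalil, H.K. (1992). Output feedback stabilization of fully linearizable systems. *Int. J. Control*, 56, 1007–1037.

Francis, B.A. and Wonham, W.M. (1976). The internal model principle of control theory. *Automatica*, 12, 457–465.

Fu, M. and Barmish, B.R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automat. Control*, 31, 1097–1103.

Furtat, I.B. and Nekhoroshikh, A.N. (2016). Robust stabilization of linear plants under uncertainties and high-frequency measurement noises. arXiv preprint.

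Hämäläinen, T. and Pohjolainen, S. (2010). Robust regulation of distributed parameter systems with infinite-dimensional exosystems. *SIAM J. Control Optim.*, 48, 4846–4873.

He, C. and Huang, J. (2026). A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances. arXiv:2601.09471.

Ho, D., Le, H.M., Doyle, J.C. and Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. *Proc. AISTATS*.

Levant, A. and Livne, M. (2020). Robust exact filtering differentiators. *Eur. J. Control*, 55, 33–44.

Li, B. and Weiss, G. (2026). Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise. arXiv:2611.12768.

Marino, R. and Tomei, P. (2011). An adaptive learning regulator for uncertain minimum phase systems with undermodeled unknown exosystems. *Automatica*, 47, 739–747.

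Micchelli, C.A. and Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, New York.

Seron, M.M., Braslavsky, J.H. and Goodwin, G.C. (1997). *Fundamental Limitations in Filtering and Control*. Springer, London.

Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 32, 1–16.

Vaidyanathan, P.P. (1987). On predicting a band-limited signal based on past sample values. *Proc. IEEE*, 75, 1125–1127.

Walsh, J.L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. AMS, Providence.
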